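# Distributions for which generalized least-squares estimators of tail thickness have minimum variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Pareto data, generalized least-squares regression on the logarithms of the $r$ largest order statistics gives the minimum variance unbiased estimator of tail thickness. We determine which other models share this property. If $r\geqslant3$ and the logarithms have finite variance and a density in $L^r$, it holds only for the Pareto, power function and log-uniform laws. For $r\geqslant4$ the list is unchanged when competing estimators must be independent of the unit of measurement. For complete samples of size three, that restriction admits exactly one more model, generated by a ratio of independent arcsine variables.

*Keywords:* Least-squares; Heavy tails; Order statistics; Unbiased estimation; Characterization

## 1. Introduction

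Fitting a straight line to a quantile plot of positive data on the logarithmic scale amounts to assuming that $Y=\ln X$ has distribution function $F((y-\mu)/\sigma)$ with $F$ known. When $X$ has a power law tail, the slope $\sigma$ measures its thickness. Generalized least squares gives the best linear unbiased estimator (BLUE) of $\sigma$ from the $r$ largest of $n$ observations (Lloyd, 1952). For Pareto data, where $F$ is exponential, Aban and Meerschaert (2004) proved that the BLUE is the estimator of Hill (1975), and that it is also the uniformly minimum variance unbiased estimator (UMVUE). The BLUE can be computed for any $F$ with finite variance. For which $F$ is it the UMVUE?

The closest results concern location parameters or sufficiency. Bondesson (1975) showed by Fourier methods that, in a location family, a polynomial in the sample can be a UMVUE only in the normal case. Mattner (2000) proved that if the logarithm of the density is locally integrable and $n\geqslant3$, then only the normal location-scale family has a complete sufficient statistic. Kagan and Malinovsky (2013), building on Rao (1952), showed that a UMVUE is independent of ancillary statistics, provided that it has all moments and that polynomials are dense in its $L^2$ space. These results do not settle our question. Here the sample may be censored, only the scale estimator is assumed optimal, and the density may be discontinuous, vanish on intervals, or have few moments.

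In this paper we assume only that $F$ has finite variance and a density in $L^r$. For each fixed $n\geqslant r\geqslant3$, we prove that the BLUE of $\sigma$ is the UMVUE exactly when $F$ is exponential, reflected exponential or uniform (Theorem 4.1). Among heavy tailed models, the property therefore characterizes the Pareto law.

We also compare the BLUE only with estimators that do not depend on the unit in which $X$ is measured. For $r\geqslant4$ the answer is the same (Theorem 3.5). For $n=r=3$ there is exactly one further solution, with characteristic function $(\tanh\xi)/\xi$ (Theorem 5.3). It is the limiting member of a family of elliptic laws, whose other members with unbounded support are ruled out by the zeros of a Dirichlet series. This restricted problem remains open when $r=3<n$ and the support of $F$ is unbounded below.

## 2. Best linear unbiased estimator

In this section, we show that optimality of the BLUE forces a rigid structure on the spacings. Let $Y_1,\ldots,Y_n$ be a random sample from $F((y-\mu)/\sigma)$, with $\mu\in\mathbb R$ and $\sigma>0$ unknown. We observe $Y_{(n-r+1)}<\cdots<Y_{(n)}$. Throughout the paper,

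$$3\leqslant r\leqslant n,\qquad F\text{ has finite variance and a density }f\text{ with }\int f^r<\infty. \tag{2.1}$$

Put $D_i=Y_{(n-i+1)}-Y_{(n-i)}$ and $\mathbf D=(D_1,\ldots,D_{r-1})$. The coefficients of a linear unbiased estimator of $\sigma$ sum to zero, so the BLUE has the form

$$T=c_1D_1+\cdots+c_{r-1}D_{r-1}.$$

Hill's estimator has $c_i=i/(r-1)$.

An estimator is *invariant* if it is a function of $\mathbf D$, that is, if it does not depend on the unit of $X=e^Y$. We call $T$ the *invariant UMVUE* if it has uniformly minimum variance among invariant unbiased estimators. This is implied by $T$ being the UMVUE.

Probabilities are computed at $(\mu,\sigma)=(0,1)$ unless stated otherwise. We may shift and rescale $F$, and we always arrange that $0<F(0)<1$. Write $\bar F=1-F$, let $x_-<x_+$ be the endpoints of the support, and put

$$m(z)=Ee^{zY_1},\qquad \alpha=\sup\{z:m(z)<\infty\},\qquad \beta=\sup\{z:m(-z)<\infty\}.$$

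The letter $C$ denotes a positive constant which may change from line to line. We use three standard facts.

(a) If $T$ is the UMVUE and $U$ is an unbiased estimator of zero with finite variance, then $TU$ is an unbiased estimator of zero. For the invariant UMVUE this holds for invariant $U$ (Lehmann and Casella, 1998, Section 2.1).

(b) The Laplace transform of a positive measure is singular at each finite endpoint of its real interval of convergence (Widder, 1941, Chapter II).

(c) A complex measure on $\mathbb R^k$ whose total variation has an exponential moment vanishes if all its moments vanish.

The first lemma adapts the Fourier approach of Bondesson (1975) to a scale parameter.

**Lemma 2.1.** *Suppose that $T$ is the invariant UMVUE. Then every $c_i>0$, all moments of $F$ are finite, and $\mathbf A=(c_iD_i/T)_{i<r}$ is uniform on the unit simplex. Moreover $E(T^k\mid\mathbf A)=ET^k$ for $k=1,2,\ldots$.*

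**Proof.** The density of $\mathbf D$ is

$$p(\mathbf d)=C\int F(x)^{n-r}f(x)\prod_{i=1}^{r-1}f(x+d_i+\cdots+d_{r-1})\,dx .$$

By Hölder's inequality and continuity of translation in $L^r$, it is bounded and continuous on the closed orthant, with $p(\mathbf 0)>0$. Applying (a) to $I\{T\leqslant0\}-P(T\leqslant0)$ gives $E(T;T\leqslant0)=P(T\leqslant0)$. Hence $T>0$ a.s. Since $p>0$ near the origin, every $c_i\geqslant0$.

Let $B$ be a Borel cone of positive measure in the orthant. Put $M(z)=ET^z$ and $M_B(z)=E(T^z;\mathbf D\in B)$. For imaginary $z$, the bounded statistic $T^z[M(z)I\{\mathbf D\in B\}-M_B(z)]$ has mean zero for every $\sigma$. By (a),

$$M_B(z+1)M(z)=M_B(z)M(z+1).$$

Both sides are continuous on $0\leqslant\operatorname{Re}z\leqslant1$ and analytic inside, so they agree on this strip. Thus $M_B/M$ extends from $[0,2]$ to a positive, real analytic function $w_B$ on $\mathbb R$ with period one. By (b), the intervals of convergence of $M$ and $M_B$ have the same endpoints, and $M_B=w_BM$ between them.

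Take $B_0=\{\mathbf d:\min_i d_i\geqslant r^{-1}\sum_i d_i\}$. The left endpoint for $M_{B_0}$ is $1-r$. If some $c_i$ were zero, then $P(T<t)\geqslant Ct^{r-2}$ for small $t$, and $M(2-r)=\infty$. So every $c_i>0$.

For general $B$, polar coordinates now show that $(x+r-1)M_B(x)$ tends, as $x\downarrow1-r$, to a fixed multiple of the area of $B\cap\{\sum c_id_i=1\}$. Since $P(\mathbf D\in B)=w_B(0)=w_B(1-r)$, the vector $\mathbf A$ is uniform.

Let $\rho\geqslant2$ be the common right endpoint. Put $N=n-r+1$ and $S(t)=\bar F(t)+F(-t)^N$. Then $P(\sum D_i>t)\geqslant CS(t)$, so $S(t)=O(t^{-x})$ for every $x<\rho$. If all spacings exceed $2t$, at least two observed values lie outside $[-t,t]$. Therefore

$$P(\min_i D_i>2t)\leqslant C\{\bar F(t)^2+\bar F(t)F(-t)^N+F(-t)^{N+1}\}\leqslant CS(t)^{1+1/N}.$$

It follows that $M_{B_0}(x)<\infty$ for $0<x<\rho(1+1/N)$, which forces $\rho=\infty$. So $F$ has all moments, and $w_B(k)=w_B(0)$ gives the last assertion. □

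Let $Z_1,Z_2,Z_3$ be independent with distribution functions $F^{n-2},F,F$. Conditioned on $Z_1<Z_2<Z_3$, they are distributed as the three largest order statistics, with $D_1=Z_3-Z_2$ and $D_2=Z_2-Z_1$.

**Lemma 2.2.** *If $T$ is the invariant UMVUE, then $Ee^{\varepsilon T}<\infty$ for some $\varepsilon>0$.*

**Proof.** By Lemma 2.1 and the formula for Dirichlet moments, $q_k=E(c_iD_i)^k/k!$ does not depend on $i$, and

$$q_{k+1}=E\{(c_1D_1)^kc_2D_2\}/k!.$$

The argument below applies equally to $(-Z_3,-Z_2,-Z_1)$. We may therefore assume $c_1\leqslant c_2$, and rescale $T$ so that $c_1=1$. The events $Z_1<Z_2<0<Z_3$ and $Z_1<0<Z_2<Z_3$ show that

$$E(Z_3^+)^k/k!\leqslant Cq_k,\qquad E(Z_1^-)^k/k!\leqslant Cq_k .$$

When $Z_1<Z_2<Z_3$ we have $D_1\leqslant Z_3^++Z_2^-$ and $D_2\leqslant Z_2^++Z_1^-$. The binomial theorem gives

$$q_{k+1}\leqslant C\sum_{j=0}^kq_{k-j}e_j,\qquad e_j=\frac1{j!}E\{(Z_2^-)^j(Z_2^++Z_1^-);Z_1<Z_2\}<\infty.$$

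Since $Z_2^-\leqslant Z_1^-$ on this event, for $j\geqslant3$ we have

$$e_j\leqslant \frac{E(Z_2^-)^3\,E(Z_1^-)^{j-2}}{j!}\leqslant\frac{Cq_{j-2}}{j(j-1)}.$$

Thus if $K\geqslant1$ and $q_i\leqslant K^i$ for $i\leqslant k$, then $q_{k+1}\leqslant CK^k$, with $C$ independent of $k$ and $K$. For large $K$, induction gives $q_k\leqslant K^k$ for all $k$. So each $c_iD_i$ has an exponential moment. □

**Theorem 2.3.** *Assume (2.1), and suppose that $T$ is the invariant UMVUE. Then $T$ is independent of $\mathbf A$, and for all $v_i\geqslant0$,*

$$P(c_iD_i>v_i\text{ for all }i)=G(v_1+\cdots+v_{r-1}),\qquad G(v)=E(1-v/T)_+^{r-2}. \tag{2.2}$$

*Furthermore $\gamma=\sup\{z:Ee^{zT}<\infty\}$ lies in $(0,\infty]$, and $\gamma c_i=\min\{i\alpha,(n-i)\beta\}$.*

**Proof.** Independence follows from the two lemmas and (c), and it implies (2.2). The formula for $G$ shows that $Ee^{zc_iD_i}$ also has abscissa of convergence $\gamma$. The last assertion then follows from the bounds, valid for $t,z>0$,

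$$P(D_i>t)\geqslant C\max\{\bar F(t)^i,F(-t)^{n-i}\},\qquad Ee^{zD_i}\leqslant\binom ni m\Big(\frac zi\Big)^{i}m\Big(\frac{-z}{n-i}\Big)^{n-i}.$$

The second holds because $D_i$ is at most the mean of the $i$ largest observations minus the mean of the others. □

Laws of the form (2.2) are known as Schur-constant. Here $G$ is continuously differentiable on $[0,\infty)$, since $ET^{-1}<\infty$. Any two of the $c_iD_i$ have joint density $G''(v_1+v_2)$.

When $\min(\alpha,\beta)<\infty$ we replace $T$ by $\gamma T$, which does not affect (a). Then

$$c_i=\min\{i\alpha,(n-i)\beta\}, \tag{2.3}$$

and both $Ee^{zT}$ and $\hat G(z)=\int_0^\infty e^{zv}G(v)\,dv$ have abscissa of convergence one.

## 3. Minimum variance among invariant estimators

In this section, we solve (2.2) for $r\geqslant4$. Call $F$ *classical* if, up to location and scale, its density is $e^{-y}$ on $(0,\infty)$, $e^y$ on $(-\infty,0)$, or $1$ on $(0,1)$. Then $X=e^Y$ has a Pareto, power function or log-uniform law, respectively.

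**Lemma 3.1.** *If $F$ is classical, then the BLUE of $\sigma$ is the UMVUE.*

**Proof.** The exponential case is Theorem 3.1 of Aban and Meerschaert (2004). The reflected case is the usual censored life test, in which the UMVUE is a multiple of $\sum(n-i)D_i$ (Epstein and Sobel, 1954).

For the uniform law on $(a,b)$, the pair $(Y_{(n-r+1)},Y_{(n)})$ is sufficient. Its density is proportional to $(x-a)^{n-r}(y-x)^{r-2}$ on $a<x<y<b$. Differentiating an identically vanishing integral $n-r+1$ times in $a$ and once in $b$ shows that the pair is complete. So a multiple of $Y_{(n)}-Y_{(n-r+1)}$ is the UMVUE. A linear UMVUE is necessarily the BLUE. □

**Lemma 3.2.** *If $T$ is the invariant UMVUE and $\alpha=\beta=\infty$, then $F$ is uniform.*

**Proof.** We first show that the support is bounded. For $i\in\{1,2\}$, reweight the law of the three largest order statistics by $\exp\{\lambda(c_1D_1+c_2D_2)-c_iD_i\}$. The new density of $c_iD_i$ is proportional to $e^{-v}\int_v^\infty e^{\lambda t}G''(t)\,dt$. Hence $c_iD_i$ is stochastically smaller than a unit exponential, for every $\lambda$.

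The new law is again that of independent $Z_1,Z_2,Z_3$ conditioned to be ordered. Before conditioning, $Z_1\to x_-$ and $Z_3\to x_+$ in probability as $\lambda\to\infty$. The density of $Z_2$ is proportional to $f(x)\exp\{[\lambda(c_2-c_1)\pm c_i]x\}$.

If $c_1=c_2$, the law of $Z_2$ is fixed and the probability of being ordered tends to one. The choice $i=1$ then gives $x_+<\infty$, and $i=2$ gives $x_->-\infty$.

If $c_2>c_1$, take $i=2$. Let $x_-<a<b<b'<x_+$ with $F(b)<F(b')$. Then $P(Z_2<a)/P(b<Z_2<b')\to0$ and $P(Z_1<b,Z_3>b')\to1$. So $Z_2\to x_+$ after conditioning as well. Conditioning makes $Z_1$ stochastically smaller. Thus $D_2\to x_+-x_-$, which must be finite. The case $c_2<c_1$ is symmetric.

We may now take $x_-=0$ and $x_+=1$. Both $D_1$ and $D_2$ have essential supremum one, so $c_1=c_2$ by (2.2). For $0\leqslant s\leqslant t<1$,

$$G(c_1t)=P(D_2>s,D_1>t-s)=C\int f(x+s)F(x)^{n-2}\bar F(x+t)\,dx.$$

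The weight $F(x)^{n-2}\bar F(x+t)$ is positive exactly on $(0,1-t)$. After normalization it is an approximate identity as $t\uparrow1$. Since the left side does not depend on $s$, $f$ is a.e. constant on $(0,1)$. □

**Lemma 3.3.** *Suppose that $T$ is the invariant UMVUE and $F$ has unbounded support. Put $c_0=0$. If $c_{i-1}+c_{i+1}=2c_i$ for some $1\leqslant i\leqslant r-2$, then $F$ is exponential or reflected exponential.*

**Proof.** Let $u(x)=F(x)^{n-i-1}\bar F(x+1)^{i-1}$, and let $J$ be the open interval on which $u>0$. For $0<s\leqslant t<1$, compute the density of $D_i$ at $t-s$ on the event $\{D_{i+1}>s,\ D_{i-1}>1-t\}$, omitting the last condition if $i=1$. By (2.2) and continuity,

$$\int u(x)f(x+s)f(x+t)\,dx=-CG'\big(c_{i+1}s+c_i(t-s)+c_{i-1}(1-t)\big).$$

By hypothesis the right side is a function $k(s+t)$, and by symmetry the left side equals $k(s+t)$ for all $s,t\in(0,1)$.

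A continuous $k$ for which $k(s+t)$ is a positive semidefinite kernel has the form $k(s)=\int_{\mathbb R} e^{\lambda s}\nu(d\lambda)$ with $\nu\geqslant0$ (Widder, 1941, Chapter VI, Section 21). Here $\nu$ is finite because $k$ is bounded. By uniqueness of Laplace transforms, the functions $\lambda\mapsto e^{\lambda s}$, $0<s<1$, span a dense subspace of $L^2(\nu)$. So there is a linear isometry

$$V:L^2(\nu)\to L^2(J,u\,dx),\qquad V(e^{\lambda s})=f(\cdot+s).$$

For a nonzero continuous $\psi\geqslant0$ with compact support in $J$, define $h_\psi\in L^2(\nu)$ by $\int\psi\,Vv\,dx=\int vh_\psi\,d\nu$. Put $\tilde\psi(\lambda)=\int e^{\lambda x}\psi(x)\,dx$. If two such functions $\psi,\chi$ are supported within $1/4$ of a point $x_0$, then for $1/4<s<3/4$,

$$\iint\psi(x)\chi(y)f(x+y-x_0+s)\,dx\,dy=\int e^{\lambda(s-x_0)}\tilde\chi h_\psi\,d\nu .$$

The left side is symmetric in $\psi$ and $\chi$, so $\tilde\chi h_\psi=\tilde\psi h_\chi$ a.e.-$\nu$. As $J$ is connected, $h=h_\psi/\tilde\psi$ is the same for all $\psi$ of small support.

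For a Borel set $B$, let $v_B=I_B\operatorname{sgn}h$, with $\operatorname{sgn}0=1$. Tonelli's theorem gives

$$Vv_B(x)=\int_Be^{\lambda x}|h(\lambda)|\,\nu(d\lambda)\quad\text{for a.e. }x\in J.$$

If $\nu(B)>0$, this function is nonzero because $V$ is an isometry, and hence it is positive throughout $J$. Two disjoint sets of positive measure would thus give two orthogonal, strictly positive functions. So $\nu$ is a point mass, and $f(x)=Ce^{\lambda x}$ a.e. on $J+(0,1)$. This interval contains $(x_-,x_+)$ and is unbounded, which proves the lemma. □

The next lemma extracts exact identities from a tail without assuming that the tail is regular.

**Lemma 3.4.** *Let $a$ and $b$ be analytic on the left half of a disc centered at $z_0$. For $j=1,2$, let $H_j,Q_j$ be analytic at $z_0$, and suppose that $H_ja-Q_jb$ extends analytically to $z_0$. Put $\Delta=H_1Q_2-H_2Q_1$. If $a$ is singular at $z_0$, then $\Delta(z_0)=0$. If $\Delta\not\equiv0$, then $a$ and $b$ extend meromorphically to $z_0$.*

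**Proof.** By Cramer's rule, $\Delta a$ and $\Delta b$ extend analytically to $z_0$. □

We also need an identity for adjacent spacings. Let $N=n-i-1$. Given $Y_{(n-i+1)}=x$, the $N+1$ smaller observations form a sample from $F$ truncated at $x$, independent of the larger ones. Hence for $0\leqslant s\leqslant t$,

$$\frac{F(x-t)^NF(x-s)}{F(x)^{N+1}}=P(D_i>t\mid x)+\frac{P(s<D_i\leqslant t<D_i+D_{i+1}\mid x)}{N+1}. \tag{3.1}$$

If $c_i=N+1$ and $c_{i+1}=N$, then (2.2) shows that the right side has expectation

$$G((N+1)t)-\int_s^tG'(Nt+y)\,dy=G(Nt+s). \tag{3.2}$$

**Theorem 3.5.** *Assume (2.1), and suppose that $r\geqslant4$ or $x_->-\infty$. The BLUE of $\sigma$ is the invariant UMVUE if and only if $F$ is classical.*

**Proof.** Sufficiency is Lemma 3.1. For necessity, Lemma 3.2 lets us assume $\min(\alpha,\beta)<\infty$. The support is then unbounded and (2.3) holds.

If $2\alpha\leqslant(n-2)\beta$, then $c_2=2c_1$, and Lemma 3.3 applies with $i=1$. This covers $x_->-\infty$, so we may now assume $r\geqslant4$. If $\alpha\geqslant(n-1)\beta$, then $c_i=(n-i)\beta$, and Lemma 3.3 applies with $i=2$.

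It remains to exclude $(n-2)\beta/2<\alpha<(n-1)\beta$. Rescale so that $\beta=1$, and put $N=n-3$. Then $(c_1,c_2,c_3)=(\alpha,N+1,N)$. The calculation (3.1)–(3.2) with $i=2$, restricted to the event $D_1>v$, gives

$$\int F(x-t)^NF(x-s)\bar F(x+v)\,dF(x)=CG(Nt+s+\alpha v).$$

Multiply by $e^{zv}$ and integrate over $v>0$. Note that

$$\int_0^\infty e^{zv}\bar F(x+v)\,dv=e^{-zx}\frac{m(z)}z-\int_{-\infty}^0e^{zv}\bar F(x+v)\,dv,$$

where the last term is analytic for $\operatorname{Re}z>0$ and bounded by $1/\operatorname{Re}z$. It follows that

$$H_{s,t}(z)\frac{m(z)}z-Ce^{-z(Nt+s)/\alpha}\hat G(z/\alpha)$$

extends analytically to $z=\alpha$, where

$$H_{s,t}(z)=\int F(x-t)^NF(x-s)e^{-zx}\,dF(x).$$

The function $H_{s,t}$ is analytic on $0<\operatorname{Re}z<N+2$, a strip containing $\alpha$. By (b), $m$ is singular at $\alpha$. Lemma 3.4 therefore gives $H_{s,t}(\alpha)=e^{-Nt-s}H_{0,0}(\alpha)$.

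With $\phi_t(x)=e^tF(x-t)$, the cases $s=0$ and $s=t$ yield

$$\int\{N\phi_t^{N+1}+\phi_0^{N+1}-(N+1)\phi_t^N\phi_0\}e^{-\alpha x}\,dF(x)=0.$$

By the inequality of arithmetic and geometric means, $e^tF(x-t)=F(x)$ for $F$-a.e. $x$. Since $\alpha<\infty$, we may let $x\to\infty$. This gives $e^t=1$ for $t>0$, a contradiction. □

## 4. Uniformly minimum variance unbiased estimator

In this section, we allow all unbiased estimators to compete. The additional unbiased estimators of zero settle the case $r=3$.

**Theorem 4.1.** *Assume (2.1). The BLUE of $\sigma$ is the UMVUE if and only if $F$ is classical.*

**Proof.** By Lemma 3.1 and the proof of Theorem 3.5, we need only prove necessity when $r=3$ and $(n-2)\beta<2\alpha$. Take $\beta=1$ and $N=n-2$, so that $N<2\alpha$.

Let $W$ be an observed order statistic. We first show that $(W,T)$ is independent of $\mathbf A$ unless

$$E(|W|^j\mid T)\geqslant\delta T^j\quad\text{a.s., for some integer }j\geqslant1\text{ and some }\delta>0. \tag{4.1}$$

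Suppose that (4.1) fails. Fix $u$ with $|u|\leqslant1$ and $Eu(\mathbf A)=0$, and assume inductively that $E\{W^iu(\mathbf A)\mid T\}=0$ for $0\leqslant i<j$. Choose $\kappa$ so that $U=W^ju(\mathbf A)-\kappa T^j$ has mean zero. Expanding $(\mu+\sigma W)^j$ shows that $U$ has mean zero for all $(\mu,\sigma)$.

Repeated use of (a) gives $E(T^kU)=0$ for all $k$. By (c), $E\{W^ju(\mathbf A)\mid T\}=\kappa T^j$. Since (4.1) fails, $\kappa=0$, completing the induction. Another use of (c) gives the independence. In particular, (2.2) then holds conditionally on $W=x$, with some function $G_x$.

*Case 1: $\alpha<N+1$.* Here $T=\alpha D_1+ND_2$. Take $W=Y_{(n-1)}$. For $0<\lambda<1$,

$$Ee^{\varepsilon|W|+\lambda T}\leqslant Cm(\lambda\alpha)m(-\lambda)^NEe^{\varepsilon|Y_1|+\lambda(N-\alpha)Y_1}.$$

As $-1<N-\alpha<\alpha$, one $\varepsilon>0$ makes this finite for all such $\lambda$. If (4.1) held, Jensen's inequality for the convex function $\exp\max(\varepsilon x^{1/j},j)$ would give $E(e^{\varepsilon|W|}\mid T)\geqslant C\exp(\varepsilon\delta^{1/j}T)$. Then $Ee^{zT}$ would be finite for some $z>1$. So (4.1) fails.

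Given $W$, the two spacings are independent, so $G_x(v_1+v_2)=G_x(v_1)G_x(v_2)$. Hence $\bar F(x+v)=e^{-\alpha v}\bar F(x)$ for $v>0$ and $F$-a.e. $x$. Since $\beta<\infty$ we may let $x\to-\infty$, which gives a contradiction.

*Case 2: $\alpha\geqslant N+1$.* Here $T=(N+1)D_1+ND_2$. Take $W=Y_{(n)}$. By (3.1) and (3.2),

$$\int F(x-t)^NF(x-s)\,dF(x)=G(Nt+s)/n,\qquad0\leqslant s\leqslant t .$$

Put $a(z)=\int e^{zy}F(-y)^N\,dy$ and $H_s(z)=\int e^{zx}F(x-s)\,dF(x)$. Multiplying by $e^{zt}$ and integrating over $t>s$, we find as before that

$$H_s(z)a(z)-Ce^{-zs/N}\hat G(z/N)$$

extends analytically to $z=N$. Both $a(z)$ and $\hat G(z/N)$ are singular there by (b). The determinant $H_s(z)-e^{-zs/N}H_0(z)$ is analytic for $-1<\operatorname{Re}z<\alpha$, and for large $s$ it is nonzero at $z=0$. By Lemma 3.4, both singularities are poles, and $H_s(N)=e^{-s}H_0(N)$ for all $s\geqslant0$.

With $\phi(y)=e^yF(-y)$, the last identity reads

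$$\int e^{(N+1)x}\phi(s-x)\,dF(x)=H_0(N). \tag{4.2}$$

Since $H_s(N)\geqslant F(-s)\bar F(0)$, the function $\phi$ is bounded. Thus $\phi\geqslant C\phi^N$, and for every $x$,

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon\int_0^\infty e^{-\varepsilon s}\phi(s-x)\,ds\geqslant C\liminf_{\varepsilon\downarrow0}\ \varepsilon a(N-\varepsilon)>0.$$

Averaging (4.2) against $\varepsilon e^{-\varepsilon s}$ and using Fatou's lemma gives $m(N+1)<\infty$.

Boundedness of $\phi$ also shows that $m(-\lambda)$ and $a(\lambda N)$ are $O((1-\lambda)^{-1})$ as $\lambda\uparrow1$. For $j\geqslant1$, dominated convergence now yields

$$E(|W|^je^{\lambda T})\leqslant C\,m(-\lambda)\,a(\lambda N)\,E\{|Y_1|^je^{\lambda(N+1)Y_1}\}=o((1-\lambda)^{-j-2}).$$

On the other hand, $T$ has density $tG''(t)$, so $E(T^je^{\lambda T})$ is the derivative of order $j+1$ of $\lambda^2\hat G(\lambda)$. This has a pole of order at least $j+2$ at $\lambda=1$. So (4.1) fails.

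We may therefore apply (3.2) conditionally on $W=x$. For $F$-a.e. $x$, the product $F(x-t)^NF(x-s)$ depends only on $Nt+s$. The continuous function $h(s)=\ln F(x-s)$ thus satisfies

$$Nh(t)+h(s)=(N+1)\,h\Big(\frac{Nt+s}{N+1}\Big),\qquad 0\leqslant s\leqslant t.$$

Every chord meets the graph of $h$ at an interior point, so $h$ is affine. Letting $x\uparrow x_+$ shows that $F$ is reflected exponential. □

**Corollary 4.2.** *Assume (2.1), and suppose that $X=e^Y$ has $EX^\rho=\infty$ for some $\rho>0$. If the BLUE of $\sigma$ is the UMVUE, then $X$ is Pareto and the BLUE is Hill's estimator.*

**Proof.** In the other two classical cases $X$ is bounded. □

## 5. Samples of size three

In this section $n=r=3$, and we show that the conclusion of Theorem 3.5 acquires one exception. Under (2.2) there is a function $g$ such that

$$\int f(x-d_2)f(x)f(x+d_1)\,dx=g(c_1d_1+c_2d_2),\qquad d_1,d_2\geqslant0.$$

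Let $\hat g(z)=\int_0^\infty e^{zt}g(t)\,dt$. Suppose that $z_1+z_2+z_3=0$ and $-\beta<\operatorname{Re}z_i<\alpha$. Splitting $E\exp(\sum z_lY_l)$ according to the index $i$ of the largest observation and the index $j$ of the smallest gives

$$m(z_1)m(z_2)m(z_3)=\sum_{i\neq j}\frac{\hat g(z_i/c_1)-\hat g(-z_j/c_2)}{c_2z_i+c_1z_j}. \tag{5.1}$$

**Lemma 5.1.** *If $T$ is the invariant UMVUE and $F$ is not classical, then $\alpha=\beta<\infty$ and $c_1=c_2$.*

**Proof.** The sample is complete, so Lemmas 3.2 and 3.3 apply to both $Y$ and $-Y$. They give $\beta<2\alpha$ and $\alpha<2\beta$. Rescale so that $\alpha+\beta=1$. By (2.3), $c_1=\alpha$ and $c_2=\beta$.

With $(z_1,z_2,z_3)=(z,w,-z-w)$, write (5.1) as

$$H(z,w)m(z)-Q(z,w)\hat g(z/\alpha)=S(z,w), \tag{5.2}$$

where $S$ collects the remaining terms, $H(z,w)=m(w)m(-z-w)$, and

$$Q(z,w)=\frac{(2\beta-\alpha)z}{(\beta z+\alpha w)((\beta-\alpha)z-\alpha w)}.$$

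For $w$ near $-\alpha/2$, the functions $H,Q,S$ are analytic at $z=\alpha$, while $m$ is singular there. By Lemma 3.4, $H(\alpha,w)/Q(\alpha,w)$ is constant. This, and the same argument for $-Y$, give

$$m(w)m(-\alpha-w)=\frac{C_1}{(\beta+w)(\beta-\alpha-w)},\qquad m(-w)m(\beta+w)=\frac{C_2}{(\alpha+w)(\alpha-\beta-w)} \tag{5.3}$$

with $C_1,C_2>0$. These reflections, about the interior points $-\alpha/2$ and $\beta/2$, continue $m$ meromorphically to $\mathbb C$. The second shows that $m$ has a pole at $\alpha$. Together they give

$$m(v+1)=\frac{C_2}{C_1}\,\frac{v+\alpha-\beta}{v+2\alpha}\,m(v), \tag{5.4}$$

so $m$ also has a pole at $\alpha+1$.

Setting $w=-z/2$ in (5.2) expresses $\hat g(z/\alpha)$, for $\operatorname{Re}z>0$, through $m$, $\hat g(z/(2\beta))$, and values of $\hat g$ in the left half-plane. Since $\alpha<2\beta$, iteration continues $\hat g$ meromorphically to $\mathbb C$. Thus (5.2) holds globally.

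For $w$ outside a discrete set, $H,Q,S$ are analytic at $z=\alpha+1$. Indeed, the only argument of $\hat g$ in $S$ that does not involve $w$ is $-z/\beta$, which lies in the left half-plane. By Lemma 3.4, $H(\alpha+1,\cdot)$ is proportional to $Q(\alpha+1,\cdot)$. From (5.3) and (5.4),

$$H(\alpha+1,w)=\frac{C}{(1+\beta+w)(\beta-\alpha-w)}.$$

So $\beta-\alpha$ must equal one of the two poles $-\beta(\alpha+1)/\alpha$ and $(\beta-\alpha)(\alpha+1)/\alpha$ of $Q(\alpha+1,\cdot)$. The first is less than $-\beta$, whereas $\beta-\alpha>-\beta$. Equality with the second gives $\alpha=\beta$. □

When $c_1=c_2$, the BLUE is a multiple of the range $R=D_1+D_2$. Redefine $g$ so that its argument is $d_1+d_2$, and put

$$\varphi(z)=zm(z),\qquad\Psi(z)=2z^2\int_0^\infty\sinh(zt)g(t)\,dt.$$

Multiplying (5.1), with $c_1=c_2=1$, by $z_1z_2z_3$ gives

$$\varphi(z_1)\varphi(z_2)\varphi(z_3)=\Psi(z_1)+\Psi(z_2)+\Psi(z_3),\qquad z_1+z_2+z_3=0. \tag{5.5}$$

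Similar addition equations arise in integrable many-body problems (see, e.g., Bruschi and Calogero, 1990). We use the customary reduction to a differential equation.

**Lemma 5.2.** *Under the hypotheses of Lemma 5.1, $F$ has characteristic function $(\tanh\xi)/\xi$, up to location and scale.*

**Proof.** Center $F$, so that $\varphi(z)=z+\tau z^3+\cdots$ with $\tau>0$. Since $R$ has density $6tg(t)$, we have $\Psi(z)=z^3/3+\cdots$. With $\psi(z)=-\varphi(-z)$, equation (5.5) becomes

$$\varphi(z)\psi(z+\varepsilon)\varphi(\varepsilon)=\Psi(z+\varepsilon)-\Psi(z)-\Psi(\varepsilon).$$

The coefficients of $\varepsilon$ and $\varepsilon^2$ give $\Psi'=\varphi\psi$ and $\Psi''=2\varphi\psi'$. Hence $\psi=\varphi$ and $\Psi'=\varphi^2$. The coefficient of $\varepsilon^3$ then gives

$$\varphi\varphi''=2\varphi'^2-6\tau\varphi^2-2,$$

which says that $(\varphi'^2-1-6\tau\varphi^2)/\varphi^4$ is a real constant $\eta$.

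The function $s(\xi)=\xi m(i\xi)$ is therefore real and analytic on $\mathbb R$, with

$$s'^2=1-6\tau s^2+\eta s^4,\qquad s(0)=0,\quad s'(0)=1.$$

If the polynomial on the right had no real zero, $s$ would blow up in finite time. If its least positive zero is double, $s$ is a rescaled hyperbolic tangent. Otherwise $s$ is periodic, and we must exclude this case.

Rescale so that $s$ has period $2\pi$. Then $s(\xi)^2=\sum_{j\geqslant1}b_j(1-\cos j\xi)$ with exponentially decaying $b_j$, and $\Psi'(z)=\sum b_j(\cosh jz-1)$ near zero. Uniqueness of Laplace transforms gives $2g(t)=\sum j^{-1}b_j(j-t)_+$. Consequently, for $\operatorname{Re}z\geqslant0$,

$$ER^z=\frac{3L(z+2)}{(z+2)(z+3)},\qquad L(z)=\sum_{j\geqslant1}b_jj^z .$$

The function $L$ is entire of order at most one, and bounded on the negative axis. The real parts of its zeros are bounded below, because its first nonzero term dominates far to the left.

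Suppose that all zeros $\rho$ satisfy $|\operatorname{Re}\rho|\leqslant K$. For $\rho\ne0$ and real $x\geqslant2K$,

$$\frac{|\rho-x|^2}{|\rho+x|^2}\leqslant1+\frac{4Kx}{|\rho|^2},\qquad\operatorname{Re}\frac1\rho\leqslant\frac K{|\rho|^2}.$$

Since $\sum_{\rho\neq0}|\rho|^{-2}<\infty$, Hadamard's factorization gives $|L(x)|\leqslant e^{Cx}|L(-x)|$. But $R$ is unbounded, so $ER^x$ grows faster than any exponential. This contradiction shows that $ER^z=0$ for some $z$ with $\operatorname{Re}z>0$.

For this $z$, $R^z$ is an invariant unbiased estimator of zero. Repeated use of (a) gives $ER^{z+k}=0$ for $k=0,1,2,\ldots$. This contradicts (c), applied to the measure $t^zP(R\in dt)$. □

**Theorem 5.3.** *Assume (2.1) with $n=r=3$. The BLUE of $\sigma$ is the invariant UMVUE if and only if $F$ is classical or, up to location and scale, has density*

$$f(y)=\frac2{\pi^2}\ln\coth\frac{|y|}2=\frac4{\pi^2}\sum_{j\ \mathrm{odd}}\frac{e^{-j|y|}}j, \tag{5.6}$$

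*where $j$ runs over the positive odd integers. For (5.6), the BLUE is $\pi^4R/(186\,\zeta(5))$, and it is not the UMVUE among all estimators.*

**Proof.** The density (5.6) satisfies (2.1), and

$$m(z)=\frac8{\pi^2}\sum_{j\ \mathrm{odd}}\frac1{j^2-z^2}=\frac{\tan(\pi z/2)}{\pi z/2}.$$

In view of Lemmas 3.1 and 5.2, it remains to study this law.

Put $g(t)=16\pi^{-4}\sum_{j\ \mathrm{odd}}j^{-2}e^{-jt}$. Then $\Psi(z)=4\pi^{-2}(\varphi(z)-z)$. Equation (5.5) reduces to the identity $\tan a\tan b\tan c=\tan a+\tan b+\tan c$ for $a+b+c=0$. Hence (5.1) holds for imaginary arguments, with $c_1=c_2=1$. By uniqueness of Fourier transforms, the density of $(Y_1-Y_3,Y_2-Y_3)$ is $g$ evaluated at the range.

Thus $R$ is sufficient for $\sigma$ when only $\mathbf D$ is observed. It is distributed as $\Gamma/J$, where $\Gamma$ has density $te^{-t}$ and, independently, $P(J=j)=96\pi^{-4}j^{-4}$ for odd $j$.

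To prove completeness, suppose that $U(\sigma R)$ is integrable with mean zero for all $\sigma>0$. Put $h(\sigma)=EU(\sigma\Gamma)$. Then

$$\sum_{j\ \mathrm{odd}}j^{-4}h(\sigma/j)=0,\qquad|h(\sigma/j)|\leqslant j^2E|U(\sigma\Gamma)|.$$

The bound makes the double series in Möbius inversion over the odd integers absolutely convergent, so $h\equiv0$. Uniqueness of Laplace transforms gives $U=0$ a.e.

By the Lehmann–Scheffé theorem, $R/ER$ is the invariant UMVUE. It is linear, and so it is the BLUE. Finally $ER=2EJ^{-1}=186\,\zeta(5)/\pi^4$, and the last assertion follows from Theorem 4.1. □

**Remark 5.4.** The law with characteristic function $(\tanh\xi)/\xi$ is one of the infinitely divisible laws studied by Pitman and Yor (2003). Comparing Mellin transforms shows that under (5.6), $X=e^Y$ is distributed as $|\cos\Theta_1/\cos\Theta_2|$ for independent uniform angles $\Theta_1,\Theta_2$. The exceptional model is heavy tailed, since $P(X>x)\sim4/(\pi^2x)$.

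**Remark 5.5.** The periodic case in Lemma 5.2 contains genuine distributions. For modulus in $(0,1)$, Jacobi's function $\operatorname{sn}\xi$ has a sine series with positive coefficients. So $(\operatorname{sn}\xi)/\xi$ is the characteristic function of a mixture of uniform laws. The addition formula for the elliptic integral of the second kind gives (5.5) (see Whittaker and Watson, 1927, Chapter XXII). For these laws the range of three observations is independent of the ratio of the spacings, as it is for the uniform law. Nevertheless, Lemma 5.2 shows that no multiple of the range is the invariant UMVUE.
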